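# Smooth transverse feedback linearizability of polynomial single-input systems is not a Borel property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard output feedback designs can be used to stabilize an invariant submanifold once one has a smooth function of the measurements, with well-defined relative degree, whose zero dynamics manifold is the target. The known tests for the existence of such a function assume a constant rank condition. We determine what happens without it. Consider one-parameter families of polynomial single-input systems with rational coefficients, linear output and linear target. We prove that the sets of parameter values for which a $C^\infty$ solution exists near the origin are exactly the effectively analytic ($\Sigma^1_1$) subsets of the real line. Solvability is therefore not a Borel property of the coefficients, and in some fixed dimension and degree its decision problem is $\Sigma^1_1$-complete. Every $\Sigma^1_1$ set also arises in the full information problem, and in the global problem for systems that satisfy the constant rank condition everywhere. With at most two measurements, the local problem for rational data of this kind is decidable.

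## 1 Introduction

Transverse feedback linearization seeks coordinates in which the motion of a control system transverse to an invariant submanifold $\Gamma^\star$ is governed by a chain of integrators. It was introduced for periodic orbits by Banaszuk and Hauser [3] and developed for general submanifolds by Nielsen and Maggiore [15], [16]. D'Souza and Nielsen [5] gave an algorithm that constructs the coordinates. For output feedback design, the first state of the chain should be a function of the measurements. Nielsen [14] identified the existence of such a function, an *observable transverse output*, as a central question, and gave necessary and sufficient conditions for single-input systems.

The local criteria in [5], [14], [16] all assume that certain involutive closures have constant rank. In exact feedback linearization the corresponding rank conditions follow from solvability [8], so nothing is lost by imposing them. For targets of positive dimension they do not follow from solvability. This leaves two questions. What is the local criterion without the rank assumption? And what is the criterion for a solution in a neighbourhood of the whole target?

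We show that neither question can be answered by countably many rank conditions, integrals, limits or other Borel tests, even for polynomial systems.

Negative results for local problems go back to Arnold [2]. Adler [1] and Denef and Lipshitz [4] used Hilbert's tenth problem to obtain undecidable questions about differential equations. Recently Korda [9] proved that Lyapunov stability of polynomial vector fields is undecidable, and Shevchenko, Liu and Liu [17] did the same for global asymptotic stability of homogeneous fields. Stability and formal solvability are nevertheless Borel properties of the coefficients. The obstruction found here is stronger. It is of the kind established for the conjugacy problem of ergodic theory in [6], but it appears on a straight line in a finite-dimensional space of polynomial systems.

### 1.1 Contributions

All solutions are required to be $C^\infty$. The contributions are as follows.

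1. Theorem 5.1 shows that the local solvability loci of polynomial families (Definition 4.3) are exactly the $\Sigma^1_1$ subsets of $\mathbb R$. One unmeasured state and a target of codimension two suffice.
2. Theorem 6.1 realizes every $\Sigma^1_1$ set in the global problem, using systems that pass the local test of [14] at every point. In particular, the global sufficient condition stated in [14] does not hold.
3. Theorem 6.2 realizes every $\Sigma^1_1$ set with full information, and with a single unmeasured constant disturbance.
4. Proposition 6.3 decides the local problem, without a rank assumption, for rational polynomial data with at most two measurements.

The main tool is Proposition 5.4, which encodes any linear system of partial differential equations on a torus, with trigonometric polynomial coefficients and constant right-hand side, in the germ of one control system. Three ideas are borrowed. Restricting the support of a coefficient sequence by a Diophantine polynomial is in the spirit of [4]. Reducing from infinite branches of trees is the usual route to $\Sigma^1_1$-hardness [7]. Resonances accumulating at an equilibrium were used by van Strien [18] to obstruct smoothness of centre manifolds.

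## 2 Motivating example

Let $Z$ be a smooth vector field and $\rho$ a smooth function on $\mathbb R^N$. Consider the system

$$
\dot q=\sigma_2Z(q)u,\qquad \dot\sigma_1=\sigma_2-\sigma_1\sigma_2\rho(q)u,\qquad \dot\sigma_2=u,\qquad y=(q,\sigma_1),
\tag{1}
$$

with target $\Gamma^\star=\{\sigma_1=\sigma_2=0\}$. Only $\sigma_2$ is unmeasured. The drift and input vector fields are

$$
f=\sigma_2\frac{\partial}{\partial\sigma_1},\qquad g=\frac{\partial}{\partial\sigma_2}+\sigma_2X,\qquad\text{where } X:=Z-\sigma_1\rho\frac{\partial}{\partial\sigma_1}.
$$

For a function $\lambda(q,\sigma_1)$ of the output, $L_g\lambda=\sigma_2L_X\lambda$, and $L_gL_f\lambda=\partial\lambda/\partial\sigma_1$ on $\Gamma^\star$. Thus $\lambda$ has relative degree two at a point of $\Gamma^\star$ if and only if, near that point,

$$
L_X\lambda=0,\qquad \frac{\partial\lambda}{\partial\sigma_1}\ne0.
\tag{2}
$$

Differentiating the first condition with respect to $\sigma_1$ at $\sigma_1=0$ shows that $\varphi(q)=\log|\partial\lambda/\partial\sigma_1(q,0)|$ solves the *cohomological equation*

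$$
L_Z\varphi=\rho.
\tag{3}
$$

Conversely, if $\varphi$ solves (3), then $\lambda=\sigma_1e^{\varphi}$ satisfies (2) and vanishes on $\Gamma^\star$. Finding an observable transverse output for (1) is therefore equivalent to solving (3).

Now take $N=3$, $\rho=1$ and

$$
Z=Z_c:=(-q_2,\ q_1,\ q_1^2+q_2^2-1).
\tag{4}
$$

This field has no zeros, so (3) is solvable near every point. It has a closed orbit, so (3) has no global solution. Lie brackets at a point do not detect this obstruction. When $Z$ has an equilibrium, invariant circles and tori can accumulate there, and similar obstructions enter the local problem. We will determine how complicated they can be.

## 3 Preliminaries

### 3.1 Notation

Smooth means $C^\infty$. We write $L_v$ for the Lie derivative, $ad^j_fg$ for iterated Lie brackets and $\operatorname{inv}$ for involutive closure. The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ has angles $\theta_l$, and $\partial_l=\partial/\partial\theta_l$. A sequence on $\mathbb Z^d$ is *rapidly decreasing* if it decays faster than every power of the index. These are exactly the sequences of Fourier coefficients of smooth functions.

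### 3.2 Effectively analytic sets

For a finite sequence $\nu$ of natural numbers, let $[\nu]\subseteq\mathbb N^{\mathbb N}$ be the set of its infinite extensions. A set $F\subseteq\mathbb R\times\mathbb N^{\mathbb N}$ is *effectively closed* if its complement is the union of a computable list of boxes $I\times[\nu]$, where $I$ is a possibly empty open interval with rational endpoints.

**Definition 3.1.** A set $E\subseteq\mathbb R$ is *effectively analytic*, or $\Sigma^1_1$, if it is the projection of an effectively closed set.

We use the following standard facts; see [13] for the first two.

* **(F1)** The projection to $\mathbb R$ of an arithmetically defined subset of $\mathbb R\times\mathbb N^{\mathbb N}$ is $\Sigma^1_1$.
* **(F2)** There is a $\Sigma^1_1$-*complete* subset of $\mathbb N$, that is, a $\Sigma^1_1$ set to which every $\Sigma^1_1$ subset of $\mathbb N$ is computably reducible. It is not definable in first-order arithmetic.
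* **(F3)** (Lusin [10].) Let $E_L$ be the set of irrationals in $(0,1)$ whose continued fraction has an infinite subsequence of partial quotients, each dividing the next. Then $E_L$ is not a Borel set. It is $\Sigma^1_1$ by (F1).
* **(F4)** (Davis, Putnam, Robinson and Matiyasevich [12].) Every recursively enumerable set of integer vectors is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.

Identify finite sequences with natural numbers by a computable bijection taking the empty sequence to $0$. A *child* of $\nu$ is an extension of $\nu$ by one term. A *branch* is a sequence $0=\nu_0,\nu_1,\nu_2,\dots$ in which each term is a child of the preceding one.

**Lemma 3.2.** *Let $E\subseteq\mathbb R$ be $\Sigma^1_1$. There is a polynomial $P\in\mathbb Z[k_1,\dots,k_s]$, $s\ge4$, with the following properties.*

*(a) At every integer zero $k$ of $P$, the number $k_2$ is a child of $k_1$.*

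*(b) $\alpha\in E$ if and only if there are a branch $(\nu_j)$ and integer zeros $k^j$ of $P$ such that, for all $j\ge0$,*

$$
k^j_1=\nu_j,\qquad k^j_2=\nu_{j+1},\qquad |k_3^j\alpha-k_4^j|<1.
$$

*Proof.* Let $E$ be the projection of the effectively closed set $F$. Exhausting open intervals by closed ones, write the complement of $F$ as a computable union of boxes $J_i\times[\tau_i]$, with each $J_i$ a possibly empty closed rational interval. Let $O_\nu$ be the complement of the union of those $J_i$ for which $i$ is at most the length of $\nu$ and $\nu$ extends $\tau_i$. Then $O_\nu$ is open, and $\alpha\in E$ if and only if some branch satisfies $\alpha\in O_{\nu_j}$ for all $j\ge1$.

Consider the integer quadruples for which $k_2$ is a child of $k_1$, $k_3\ge1$, and $\{\alpha:|k_3\alpha-k_4|<1\}\subseteq O_{k_2}$. They form a decidable set. Intervals of this form are a basis for the topology of $\mathbb R$, so (F4) applied to this set gives the result. ∎

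## 4 Problem formulation

Consider a smooth system

$$
\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\mathbb R^n,\ u\in\mathbb R,\ y\in\mathbb R^p,
$$

where $h$ is a submersion. Let $\Gamma^\star$ be a closed, connected, controlled invariant submanifold of codimension $r$, with $0<r<n$. Put

$$
\mathcal G_i=\operatorname{span}\{ad_f^jg:0\le j\le i\},\qquad \mathcal G_{-1}=0,\qquad \mathcal W=\ker dh.
$$

The problem of *local transverse feedback linearization with partial information* (LTFLPI) at $x_0\in\Gamma^\star$ asks for smooth coordinates $(\eta,\xi)\in\Gamma^\star\times\mathbb R^r$ near $x_0$ such that $\xi$ vanishes on $\Gamma^\star$, the component $\xi_1$ is a function of $y$, and

$$
\dot\eta=f_0(\eta,\xi),\qquad \dot\xi_i=\xi_{i+1}\ \ (i<r),\qquad \dot\xi_r=a_1(\eta,\xi)+a_2(\eta,\xi)u,\qquad a_2\ne0.
$$

The *global* problem (GTFLPI) asks for such coordinates on a neighbourhood of all of $\Gamma^\star$.

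An *observable transverse output* at $x_0$ is a smooth function $\lambda=\tilde\lambda\circ h$, defined near $x_0$, that vanishes on $\Gamma^\star$ and has relative degree $r$ at $x_0$. We recall two results from [14, Section 5].

**Theorem 4.1** ([14]). *LTFLPI is solvable at $x_0$ if and only if there is an observable transverse output at $x_0$.*

**Theorem 4.2** ([14]). *Suppose $\operatorname{inv}(\mathcal G_{r-2}+\mathcal W)$ has constant rank near $x_0$. Then LTFLPI is solvable at $x_0$ if and only if*

*(a) $T_{x_0}\Gamma^\star+\mathcal G_{r-1}(x_0)=\mathbb R^n$, and*

*(b) $T_x\Gamma^\star+\mathcal G_{r-2}(x)=T_x\Gamma^\star+\operatorname{inv}(\mathcal G_{r-2}+\mathcal W)(x)$ for all $x\in\Gamma^\star$ near $x_0$.*

Condition (a) can be read off the normal form, so it is necessary without the rank assumption. We study solvability in the following class.

**Definition 4.3.** A *polynomial family* consists of vector fields $f_\alpha,g_\alpha$ that are polynomial in $(x,\alpha)\in\mathbb R^n\times\mathbb R$ with rational coefficients, a surjective rational linear map $h$, and a rational linear subspace $\Gamma^\star$ invariant under every $f_\alpha$. Its *solvability locus* is the set of $\alpha\in\mathbb R$ for which LTFLPI is solvable at the origin.

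## 5 Main result

**Theorem 5.1.** *A set $E\subseteq\mathbb R$ is the solvability locus of a polynomial family if and only if it is $\Sigma^1_1$.*

*Moreover, for every $\Sigma^1_1$ set the family can be chosen of the form (1), with $Z$ affine in $\alpha$ and $\rho$ independent of $\alpha$, so that the following hold for every $\alpha\in\mathbb R$.*

*(i) Conditions (a) and (b) of Theorem 4.2 hold at the origin.*

*(ii) There is a smooth function $\lambda$ of the output that vanishes on $\Gamma^\star$, satisfies $L_gL_f\lambda(0)\neq0$, and for which $L_g\lambda$ vanishes to infinite order at the origin.*

Applying the theorem to the sets in (F3) and (F2) gives the following.

**Corollary 5.2.** *There is a polynomial family whose solvability locus is not a Borel set. There is a polynomial family whose solvability locus is a $\Sigma^1_1$-complete subset of $\mathbb N$.*

A rank condition on finitely many Lie brackets, at a point or on a neighbourhood, defines a Borel set of parameters. So does any criterion built by countable Boolean operations and limits from Borel functions of the coefficients. By the first assertion, no such criterion characterizes solvability. By the second, no algorithm decides solvability for rational polynomial systems of a certain fixed dimension and degree, and neither the solvable nor the unsolvable instances can be effectively listed.

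The proof passes from $E$ to a system of partial differential equations, and from that system to equation (3).

### 5.1 From trees to linear equations on a torus

A *torus system* is a system

$$
C_0(\theta,\alpha)v+\sum_{l=1}^dC_l(\theta,\alpha)\,\partial_lv=c,\qquad\theta\in\mathbb T^d,
\tag{5}
$$

for a complex vector-valued function $v$. The matrices $C_l$ need not be square. Their entries are trigonometric polynomials in $\theta$, affine in $\alpha$, with coefficients in $\mathbb Q(i)$. The vector $c$ is constant, with entries in $\mathbb Q(i)$.

**Proposition 5.3.** *For every $\Sigma^1_1$ set $E\subseteq\mathbb R$ there is a torus system that has a smooth solution if and only if $\alpha\in E$.*

The Fourier coefficients of a solution will describe a conserved current leaving the root of the tree. A weight makes the current along any branch rapidly decreasing, however fast the branch grows.

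*Proof.* Take $P$ from Lemma 3.2. We seek rapidly decreasing complex sequences $U,V,K,H_0,\dots,H_s$ indexed by $(j,m,k)\in\mathbb Z\times\mathbb Z\times\mathbb Z^s$. We also seek a sequence $Y$ of smooth functions of an angle $\vartheta$, with each $\vartheta$-derivative rapidly decreasing uniformly in $\vartheta$.

Let $\nabla_i$ be the backward difference in $k_i$, let $\nabla_0$ be the backward difference in $m$, and let $\delta$ be the unit mass at $(0,0,0)$. Arguments equal to $(j,m,k)$ are omitted. The equations are

$$
V=U+\sum_{i=2}^s\nabla_iH_i+(m+j+1)H_0-mH_0(j,m-1,k),
\tag{6}
$$

$$
U=(m+j+1)V(j+1,m,k)+\nabla_1H_1,
\tag{7}
$$

$$
V+jK=\delta,\qquad (k_1-k_2)V=0,
\tag{8}
$$

$$
P(k)U=0,\qquad U=Q(k,\vartheta)Y,\qquad\text{where } Q(k,\vartheta):=1-(k_3\alpha-k_4)\cos\vartheta.
\tag{9}
$$

Form Fourier series in $(j,m,k)$. Multiplication by an index becomes $-i\partial_l$, a shift becomes multiplication by $e^{\pm i\theta_l}$, and $\delta$ becomes the constant $1$. Regard $\vartheta$ as one more angle, and require all unknowns other than $Y$ to have zero $\vartheta$-derivative. After adjoining derivatives as new unknowns, we obtain a torus system with $d=s+3$. It has a smooth solution exactly when (6)–(9) have a solution of the stated kind.

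For $j\ge0$ define

$$
\mu_j(m)=(m+1)(m+2)\cdots(m+j),\qquad\mu_0=1.
$$

Then $(m+j+1)\mu_j(m)=\mu_{j+1}(m)$ and $m\mu_j(m)=\mu_{j+1}(m-1)$. Put $\hat H_0=\mu_{j+1}(m)H_0$, and let a hat on any other sequence denote multiplication by $\mu_j(m)$. Multiplying (6) and (7) by $\mu_j(m)$ gives the conservation laws

$$
\hat V=\hat U+\nabla_0\hat H_0+\sum_{i=2}^s\nabla_i\hat H_i,\qquad
\hat U=\hat V(j+1,m,k)+\nabla_1\hat H_1.
\tag{10}
$$

*A solution gives a branch.* Suppose (6)–(9) hold. For fixed $j\geq 0$ the weights are polynomials, so the hatted sequences are absolutely summable in $(m,k)$. Define

$$
b_j(\nu)=\sum_{m,\,k:\ k_1=\nu}\hat V(j,m,k),\qquad
c_j(\nu,\nu')=\sum_{m,\,k:\ k_1=\nu,\ k_2=\nu'}\hat U(j,m,k).
$$

Sum the first identity in (10) with $k_1$ fixed, and the second with $k_2$ fixed. The differences telescope, and $V$ is supported on $k_1=k_2$. Hence

$$
b_j(\nu)=\sum_{\nu'}c_j(\nu,\nu'),\qquad b_{j+1}(\nu')=\sum_\nu c_j(\nu,\nu').
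\tag{11}
$$

If $|k_3\alpha-k_4|\ge1$, then $Q(k,\cdot)$ has a zero. By (9), $U$ is therefore supported on those zeros of $P$ for which $|k_3\alpha-k_4|<1$. In particular, $c_j(\nu,\nu')\neq0$ implies that $\nu'$ is a child of $\nu$. A node has at most one parent, so the second sum in (11) has at most one nonzero term.

By (8), $b_0(0)=1$. Whenever $b_j(\nu_j)\ne0$, choose $\nu_{j+1}$ with $c_j(\nu_j,\nu_{j+1})\ne0$. Then $b_{j+1}(\nu_{j+1})\ne0$, and a nonzero term of $c_j(\nu_j,\nu_{j+1})$ supplies a zero $k^j$ as in Lemma 3.2(b). Thus $\alpha\in E$.

*A branch gives a solution.* Suppose $\alpha\in E$, and take $\nu_j,k^j$ from Lemma 3.2(b). Let $\ell^0=0\in\mathbb Z^s$, and obtain $\ell^{j+1}$ from $k^j$ by replacing its first coordinate by its second. Then $\ell^j_1=\ell^j_2=\nu_j$.

Join $\ell^j$ to $k^j$ by a simple lattice path that keeps the first coordinate fixed. Join $k^j$ to $\ell^{j+1}$ by the straight path in the first coordinate. Choose integers $0=m_{-1}\le m_0\le m_1\le\cdots$ so that $m_j$ bounds $|k|$ on these two paths and also bounds the first $j$ derivatives of $1/Q(k^j,\cdot)$, including that of order zero.

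For each $j\ge0$, define the hatted sequences as functions of $(m,k)$ as follows.

* $\hat V$ is the unit mass at $(m_{j-1},\ell^j)$, and $\hat U$ is the unit mass at $(m_j,k^j)$.
* $\hat H_0,\hat H_2,\dots,\hat H_s$ carry a unit current from $(m_{j-1},\ell^j)$ straight to $(m_j,\ell^j)$, and then along the chosen path to $(m_j,k^j)$.
* $\hat H_1$ carries a unit current from $(m_j,k^j)$ to $(m_j,\ell^{j+1})$.

Here the value of $\hat H_i$ at a lattice point is the signed current on the edge leaving that point in the positive $i$-th direction. These sequences satisfy (10).

Their supports lie in $m\ge0$, where the weights are positive. Divide by the weights, and set all sequences equal to zero when $j<0$ or $m<0$. Equations (6) and (7) then hold for all indices. The only additional case to check is (7) at $j=-1$, which reads $mV(0,m,k)=0$ and is true. Put $K=-V/j$ for $j\ge1$ and $Y=U/Q$ on the support of $U$, with both zero elsewhere. Then (8) and (9) hold.

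It remains to check decay. Each level $j$ has finite support, on which $|k|\le m$. For $j\ge2$, the entries of $U,V,K,H_i$ are bounded by

$$
\frac1{\mu_j(m)}\le\Big(\frac{m+j}{2}\Big)^{-j/2}.
$$

The $\vartheta$-derivatives of $Y$ of order at most $j$ obey the same bound multiplied by $m$. For any prescribed power of decay and order of derivative, the required estimate thus holds on all sufficiently high levels. The remaining levels contain finitely many nonzero entries. Hence all the sequences are rapidly decreasing. ∎

### 5.2 From a torus system to one vector field

**Proposition 5.4.** *For every torus system there are a polynomial vector field $Z_\alpha$ and a polynomial $\rho$ on some $\mathbb R^N$, with rational coefficients, $Z_\alpha$ affine in $\alpha$ and $\rho$ independent of $\alpha$, such that the following hold for every $\alpha\in\mathbb R$.*

*(a) If (5) has a smooth solution, then (3) has a smooth solution on all of $\mathbb R^N$.*

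*(b) If (3) has a smooth solution near the origin, then (5) has a smooth solution.*

*(c) For some smooth $\varphi$, the function $L_{Z_\alpha}\varphi-\rho$ vanishes to infinite order at the origin.*

We first set up the space on which the construction takes place. Let $B=\mathbb C\times\mathbb C^d\times\mathbb R^d$, with coordinates $(\zeta,z,a)$. Write $\varepsilon=|\zeta|^2$, $t=\arg\zeta$ and $\theta_l=\arg z_l$. The vector field

$$
R=\partial_t+\sum_{l=1}^da_l\partial_l
$$

is polynomial in the real coordinates of $B$. Its flow is $R_t(\zeta,z,a)=(e^{it}\zeta,(e^{ia_lt}z_l)_l,a)$. It preserves $\varepsilon$ and the functions

$$
\gamma_l=a_l,\qquad\gamma_{d+l}=|z_l|^2-\varepsilon^2,\qquad 1\le l\le d.
$$

The set $S=\{\zeta\in(0,\infty)\}$, with coordinates $(\varepsilon,z,a)$, is a section of the flow on $\{\zeta\ne0\}$ with return time $2\pi$.

Call a smooth function on $\{\zeta\ne0\}$, or on $S$, *moderate* if on bounded sets each of its derivatives is $O(\varepsilon^{-L})$ for some $L$. Call it *flat* if on bounded sets each derivative is $O(\varepsilon^L)$ for every $L$. Either property may be tested using $(\varepsilon,t)$ in place of $\zeta$. A moderate function times a flat function is flat. A flat function on $\{\zeta\ne0\}$ extends by zero to a smooth function on $B$.

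For $\tau=0$ or $\tau=1/\varepsilon$, define the average

$$
\langle F\rangle_\tau(b)=\frac1{2\pi}\int_0^{2\pi}e^{-i\tau t}F(R_tb)\,dt,\qquad b\in S.
$$

Averages of flat functions are flat.

A *pulse* is a smooth solution $\psi$ of

$$
\varepsilon(\operatorname{Im}\zeta)^3R\psi=8(\operatorname{Re}\zeta)\psi.
\tag{12}
$$

Along an orbit with $\zeta\neq0$, a pulse is a constant multiple of $\exp(-4\cot^2t/\varepsilon^2)$ on each half turn. The multiples on different half turns are independent. This freedom allows equations along a single vector field to contain arbitrary functions.

Let $\beta(\varepsilon,t)$ be the $2\pi$-periodic function of $t$ that is proportional to $\exp(-4\cot^2t/\varepsilon^2)$ on $(0,\pi)$, vanishes on $[\pi,2\pi]$, and satisfies $\langle\beta\rangle_0=1$.

**Lemma 5.5.** *Let $\tau\in\{0,1/\varepsilon\}$.*

*(a) The function $\beta$ is moderate and $|\langle\beta\rangle_\tau|\ge1/2$. Every flat function on $S$ equals $\langle\psi\rangle_\tau$ for some flat pulse $\psi$.*

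*(b) If $F$ is flat and $\langle F\rangle_\tau=0$, then $(R-i\tau)\chi=F$ has a flat solution.*

*(c) A flat function on $S$ that vanishes on $\{\gamma=0\}$ equals $\sum_{l=1}^{2d}\gamma_lF_l$ for some flat functions $F_l$ on $S$.*

*Proof.* (a) Each derivative of $\exp(-4\cot^2t/\varepsilon^2)$ is that exponential times a polynomial in $\cot t$ and $1/\varepsilon$. So the exponential is moderate and vanishes to infinite order at $t=0,\pi$. For bounded $\varepsilon$, its integral over $(0,\pi)$ is at least a positive constant times $\varepsilon$. Hence $\beta$ is moderate.

Under the substitution $v=\cot t$, the probability density $\beta/2\pi$ becomes a multiple of $e^{-4v^2/\varepsilon^2}/(1+v^2)$. The factor $1/(1+v^2)$ decreases with $|v|$, so the mean of $|v|$ is at most its Gaussian value $\varepsilon/(2\sqrt\pi)$. Since $|t-\pi/2|\le|v|$,

$$
\big|e^{i\pi/(2\varepsilon)}\langle\beta\rangle_{1/\varepsilon}-1\big|\le\frac1{2\sqrt\pi}<\frac12.
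$$

It follows that $1/\langle\beta\rangle_\tau$ is moderate. Given a flat function $F$ on $S$, the required pulse is

$$
\psi(R_tb)=\beta(\varepsilon,t)\,F(b)/\langle\beta\rangle_\tau,\qquad b\in S,\quad 0\le t\le2\pi.
$$

(b) For $b\in S$ and $t\in\mathbb R$, set

$$
\chi(R_tb)=\int_0^te^{i\tau(t-t')}F(R_{t'}b)\,dt'.
$$

The integral over each full turn starting on $S$ vanishes, so $\chi$ is well defined. It is smooth because $(t,b)\mapsto R_tb$ is a local diffeomorphism. Differentiating under the integral for $|t|\le2\pi$ shows that it is flat.

(c) Fix a smooth cutoff $\kappa$ supported in $(1/2,2)$ and equal to $1$ near $1$. For a flat function $F$, let $T_lF$ be obtained by replacing $z_l$ by $\varepsilon z_l/|z_l|$ and multiplying by $\kappa(|z_l|/\varepsilon)$. Then $T_lF$ is flat, and so is $(F-T_lF)/\gamma_{d+l}$. Indeed, where $|z_l|/\varepsilon$ is near $1$ we use the fundamental theorem of calculus in $|z_l|$, and elsewhere $|\gamma_{d+l}|$ is at least a constant times $\varepsilon^2$.

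Apply $T_1,\dots,T_d$ in turn, and then Hadamard's lemma in $a$. The remainder is $(T_d\cdots T_1F)|_{a=0}$. It involves only values of $F$ on $\{\gamma=0\}$, so it is zero. ∎

*Proof of Proposition 5.4.* Extend the matrices $C_l$ to moderate functions on $\{\zeta\ne0\}$ by substituting $z_l/\varepsilon$ for $e^{i\theta_l}$ and $\bar z_l/\varepsilon$ for $e^{-i\theta_l}$. Consider the equations

$$
(\varepsilon R-i)\chi_0=\frac{\zeta}{1+\varepsilon-\zeta}-\varepsilon\psi_0,
\tag{13}
$$

$$
R\chi_1=\sum_{l=1}^da_l\psi_l,
\tag{14}
$$

$$
R\chi_2=C_0\chi_1+\sum_{l=1}^dC_l\psi_l-c\,\psi_0+\sum_{l=1}^{2d}\gamma_l\psi_l'.
\tag{15}
$$

The unknowns are smooth complex-valued functions on an open subset of $B$, and the equations are imposed where $\zeta\neq0$. The unknowns $\chi_0,\psi_0$ are scalars, $\chi_1,\psi_1,\dots,\psi_d$ have the size of $v$, and $\chi_2,\psi'_1,\dots,\psi'_{2d}$ have the size of $c$. Every component of every $\psi_l$ and $\psi_l'$ must satisfy (12). The denominator in (13) never vanishes, since $|\zeta|\le(1+\varepsilon)/2$.

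*Step 1: a solution of (12)–(15) near the origin gives a solution of (5).* Choose an even integer $m$ so large that the torus

$$
\{\varepsilon=1/m,\ |z_1|=\dots=|z_d|=\varepsilon,\ a=0\}
$$

lies in the domain of the solution. On this torus $R=\partial_t$, and the extended matrices agree with the original $C_l(\theta,\alpha)$.

Multiply (13) by $e^{-imt}$ and average over $t$. The left side averages to zero. Expanding the fraction as a geometric series gives

$$
\langle\psi_0\rangle_{1/\varepsilon}=\frac1\varepsilon\Big(\frac{\sqrt\varepsilon}{1+\varepsilon}\Big)^m,
$$

which is nonzero and independent of $\theta$. By (12), on this torus

$$
\psi_0=v_+(\theta)\beta(\varepsilon,t)+v_-(\theta)\beta(\varepsilon,t-\pi).
$$

Since $m$ is even, $\langle\psi_0\rangle_{1/\varepsilon}=(v_++v_-)\langle\beta\rangle_{1/\varepsilon}$. Therefore $\langle\psi_0\rangle_0=v_++v_-$ is a nonzero constant, say $c_0$.

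By (14), $\chi_1$ is independent of $t$ on the torus. Differentiating (14) with respect to $a_l$ at $a=0$ gives

$$
\partial_l\chi_1+\partial_t\frac{\partial\chi_1}{\partial a_l}=\psi_l,
$$

so $\langle\psi_l\rangle_0=\partial_l\chi_1$. Averaging (15) now yields $C_0\chi_1+\sum_lC_l\partial_l\chi_1=c_0c$. Thus $v=\chi_1/c_0$ is a smooth solution of (5).

*Step 2: a solution $v$ of (5) gives a solution of (12)–(15) on all of $B$.* On formal power series in $\zeta,\bar\zeta$, the operator $\varepsilon R$ raises the order by at least two, so $\varepsilon R-i$ is invertible. By Borel's lemma there is a smooth function $\tilde\chi$ of $\zeta$ such that

$$
F_0:=\frac1\varepsilon\Big(\frac{\zeta}{1+\varepsilon-\zeta}-(\varepsilon R-i)\tilde\chi\Big)
$$

is flat. Put

$$
v_0=\langle F_0\rangle_{1/\varepsilon}/\langle\beta\rangle_{1/\varepsilon},\qquad\psi_0=v_0\beta.
$$

Then $v_0$ is a flat function of $\varepsilon$ alone, $\psi_0$ is a flat pulse, and $\langle F_0-\psi_0\rangle_{1/\varepsilon}=0$. By Lemma 5.5(b), adding a flat function to $\tilde\chi$ gives a solution $\chi_0$ of (13).

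Next, define the flat function

$$
\tilde v=v_0(\varepsilon)\,v(\theta)\prod_{l=1}^d\kappa(|z_l|/\varepsilon).
$$

It satisfies $R\tilde v=\sum_la_l\partial_l\tilde v$. By Lemma 5.5(a) and (b), there are flat pulses $\psi_l$ and flat functions $G_l$ with

$$
\langle\psi_l\rangle_0=\langle\partial_l\tilde v\rangle_0,\qquad RG_l=\psi_l-\partial_l\tilde v,\qquad 1\le l\le d.
$$

Then $\chi_1=\tilde v+\sum_la_lG_l$ solves (14).

Finally, $F=C_0\chi_1+\sum_lC_l\psi_l-c\psi_0$ is flat. On $\{\gamma=0\}$ the flow fixes $z$, and so there

$$
\langle F\rangle_0=v_0\Big(C_0v+\sum_lC_l\partial_lv-c\Big)=0.
$$

By Lemma 5.5(c) and (a), and because the $\gamma_l$ are constant along orbits, there are flat pulses $\psi'_l$ with $\langle F+\sum_l\gamma_l\psi'_l\rangle_0=0$. Lemma 5.5(b) now gives a solution $\chi_2$ of (15).

*Step 3: reduction to a scalar equation.* Collect all unknowns in a row vector $\Psi$. For a sufficiently large integer $L$, let

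$$
D=\varepsilon^L(\operatorname{Im}\zeta)^3\,|1+\varepsilon-\zeta|^2.
$$

After each equation is multiplied by the appropriate factor, (12)–(15) take the form

$$
D\,R\Psi+\Psi M_\alpha=\Theta.
\tag{16}
$$

Here the square matrix $M_\alpha$ and the row vector $\Theta$ are polynomial over $\mathbb Q(i)$ in the real coordinates of $B$. The matrix is affine in $\alpha$, and $\Theta$ does not depend on $\alpha$. Since $D\ne0$ on a dense set, (16) has the same smooth solutions as (12)–(15).

Introduce a complex column vector $\omega$ of the same length as $\Psi$. On the real vector space of pairs $q=(b,\omega)$, $b\in B$, define

$$
Z_\alpha:\quad\dot b=D(b)R(b),\quad\dot\omega=M_\alpha(b)\omega,\qquad\qquad\rho=\operatorname{Re}(\Theta(b)\omega).
$$

If $\Psi$ solves (16), then $\varphi=\operatorname{Re}(\Psi\omega)$ solves (3). Conversely, let $\varphi$ be a smooth solution of (3) near the origin. Its derivative in $\omega$ at $\omega=0$ has the form $\operatorname{Re}(\Psi(b)\omega)$ for a unique smooth $\Psi$. Differentiating (3) in $\omega$ at $\omega=0$ gives (16).

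Steps 2 and 1 therefore prove (a) and (b), respectively. For (c), take $\chi_0=\tilde\chi$ and all other unknowns zero. This choice does not use $v$, and it solves (16) up to a flat error. ∎

### 5.3 Proof of Theorem 5.1

Let $E$ be $\Sigma^1_1$. Propositions 5.3 and 5.4 give $Z_\alpha$ and $\rho$ such that

$$
\begin{aligned}
\alpha\in E&\ \Longrightarrow\ \text{(3) has a smooth solution on }\mathbb R^N,\\
\alpha\notin E&\ \Longrightarrow\ \text{(3) has no smooth solution near the origin.}
\end{aligned}
\tag{17}
$$

Insert these data in (1). By Section 2 and Theorem 4.1, the resulting polynomial family has solvability locus $E$.

On $\Gamma^\star$ we have $g=\partial/\partial\sigma_2$ and $ad_fg=-\partial/\partial\sigma_1$. Moreover,

$$
\operatorname{inv}(\mathcal G_0+\mathcal W)=\operatorname{span}\{\partial/\partial\sigma_2,\,X\},
\tag{18}
$$

and $X$ is tangent to $\Gamma^\star$. This proves (i). For (ii), take $\lambda=\sigma_1e^\varphi$ with $\varphi$ from Proposition 5.4(c). Then $L_g\lambda=\sigma_1\sigma_2e^\varphi(L_{Z_\alpha}\varphi-\rho)$ and $L_gL_f\lambda(0)=e^{\varphi(0)}$.

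Conversely, consider any polynomial family. After multiplication by a cutoff, a candidate $\tilde\lambda$ is smooth on $[-1,1]^p$. Such a function can be coded by a sequence of rational polynomials $\lambda_i$ converging to it and satisfying $\|\lambda_{i+1}-\lambda_i\|_{C^i}\le2^{-i}$ on that cube. Every such sequence codes a smooth function, and being a code is an arithmetical condition.

The identities defining an observable transverse output can be tested at the rational points of a ball of rational radius and of its intersection with $\Gamma^\star$. These identities, and the inequality $L_gL_f^{r-1}\lambda(0)\ne0$, are arithmetical conditions on $\alpha$ and the code. By Theorem 4.1 and (F1), the solvability locus is $\Sigma^1_1$. ∎

## 6 Extensions and applications

### 6.1 The global problem for regular systems

The systems just constructed violate the rank assumption of Theorem 4.2 at the origin. In the global problem, the same complexity occurs when that assumption holds everywhere.

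**Theorem 6.1.** *For every $\Sigma^1_1$ set $E\subseteq\mathbb R$ there is a polynomial family of the form (1) with the following properties.*

*(a) For every $\alpha$, the distributions $\mathcal G_0$ and $\operatorname{inv}(\mathcal G_0+\mathcal W)$ are involutive and have constant rank on $\mathbb R^n$, and the conditions of Theorem 4.2 hold at every point of $\Gamma^\star$.*

*(b) GTFLPI is solvable if and only if $\alpha\in E$.*

*Proof.* Take $Z_\alpha,\rho$ satisfying (17). On $\mathbb R^N\times\mathbb R^3$ let $Z^\sharp$ be the product of $Z_\alpha$ and the field $Z_c$ in (4), and regard $\rho$ as a function on the product. Form system (1) from $Z^\sharp$ and $\rho$. The field $Z^\sharp$ has no zeros, so (18) has constant rank. The rest of (a) follows as in Section 5.3.

Suppose GTFLPI is solvable. The calculation in Section 2, applied to $\xi_1$, gives a smooth solution of $L_{Z^\sharp}\varphi=\rho$ on $\mathbb R^N\times\mathbb R^3$. Average $\varphi$ in its second argument over a closed orbit of $Z_c$. The derivative along $Z_c$ averages to zero, so the average solves (3) for $Z_\alpha$. By (17), $\alpha\in E$.

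Conversely, let $\alpha\in E$. A global solution $\varphi$ for $Z_\alpha$ is also a solution for $Z^\sharp$. Define

$$
\eta=\exp(-\tfrac12\sigma_2^2Z^\sharp)(q),\qquad\xi_1=\sigma_1e^{\varphi(q)},\qquad\xi_2=\sigma_2e^{\varphi(q)}.
$$

This map is defined near $\Gamma^\star$, restricts to the identity on $\Gamma^\star$, and has invertible derivative there. By the inverse function theorem along a closed submanifold, it is a diffeomorphism on a neighbourhood of $\Gamma^\star$. Direct calculation gives

$$
L_g\eta=0,\qquad L_g\xi_1=0,\qquad L_f\xi_1=\xi_2,\qquad L_g\xi_2=e^\varphi(1+\sigma_2^2\rho).
$$

The last function is nonzero near $\Gamma^\star$, so GTFLPI is solved. ∎

**Remark.** It is asserted in [14, Section 6.1] that the properties in (a) suffice for GTFLPI when the target is diffeomorphic to the product of a torus and a Euclidean space. (We read the sums of subspaces there as ordinary sums, as the examples in [14] require.) The five-dimensional system given by (1) and (4) is already a counterexample. The argument in [14] shows that $d\lambda$ annihilates $\mathcal W$ at points of $\Gamma^\star$, whereas observability requires this on a neighbourhood. By Theorem 6.1, no additional Borel condition can turn these hypotheses into a necessary and sufficient test.

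### 6.2 Full information and unmeasured disturbances

**Theorem 6.2.** *Every $\Sigma^1_1$ set $E\subseteq\mathbb R$ is the solvability locus of*

*(a) a polynomial family with $y=x$ and $r=3$, and*

*(b) a polynomial family with $r=2$ whose only unmeasured state is a constant scalar disturbance.*

*In (a), the largest relative degree at the origin of any smooth function is $3$ for $\alpha\in E$ and $2$ for $\alpha\notin E$.*

*Proof.* Take $Z_\alpha,\rho$ satisfying (17). For (a), use

$$
\dot q=\sigma_3^2Z_\alpha(q),\qquad\dot\sigma_1=\sigma_2-\sigma_1\sigma_3^2\rho(q),\qquad\dot\sigma_2=\sigma_3,\qquad\dot\sigma_3=u,
$$

with $\Gamma^\star=\{\sigma_1=\sigma_2=\sigma_3=0\}$. The identity $L_g\lambda=0$ says that $\lambda$ is independent of $\sigma_3$. In that case

$$
L_gL_f\lambda=\frac{\partial\lambda}{\partial\sigma_2}+2\sigma_3L_X\lambda.
$$

This vanishes identically exactly when $\lambda=\lambda(q,\sigma_1)$ and $L_X\lambda=0$, and then $L_gL_f^2\lambda(0)=\partial\lambda/\partial\sigma_1(0)$. So relative degree three is equivalent to (2). It is attainable exactly when $\alpha\in E$, and then by the transverse output $\sigma_1e^\varphi$.

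The function $\sigma_2$ always has relative degree two. No function has relative degree greater than three, because the linearization at the origin has a three-dimensional controllable subspace.

For (b), use

$$
\dot q=wZ_\alpha(q)u,\qquad\dot\sigma_1=\sigma_2-w\sigma_1\rho(q)u,\qquad\dot\sigma_2=u,\qquad\dot w=0,
$$

with $y=(q,\sigma_1,\sigma_2)$ and $\Gamma^\star=\{\sigma_1=\sigma_2=0\}$. For a function of the output, $L_g\lambda=\partial\lambda/\partial\sigma_2+wL_X\lambda$. Relative degree two therefore means that $\lambda$ is independent of $\sigma_2$ and satisfies (2). ∎

The largest attainable relative degree is computed from Lie brackets at regular points in Marino's theory of partial feedback linearization [11]. Theorem 6.2 shows that, at a prescribed point, it is not a Borel function of the coefficients.

### 6.3 Systems with at most two measurements

The constructions above use many measured variables. When $p\le2$, the rank assumption can be removed at no such cost.

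**Proposition 6.3.** *There is an algorithm that decides LTFLPI at the origin when $f,g$ are polynomial with rational coefficients, $h$ is a surjective rational linear map with $p\le2$, and $\Gamma^\star$ is an $f$-invariant rational linear subspace.*

*Proof.* First check the necessary condition (a) of Theorem 4.2. Suppose it holds, and let $\mathfrak L$ be the Lie algebra generated by $g,\dots,ad_f^{r-2}g$ and the constant vector fields in $\ker h$. By the bracket characterization of relative degree [8, Section 4.1], a smooth function $\lambda$ is an observable transverse output if and only if, near the origin,

$$
d\lambda(\mathfrak L)=0,\qquad\lambda|_{\Gamma^\star}=0,\qquad d\lambda(0)\ne0.
$$

A basis for the span of $\mathfrak L$ over the field of rational functions is found by adjoining brackets until the dimension stops increasing. This dimension is at least $n-p\ge n-2$.

If it is $n$, there is no solution. If it is $n-2$, every function of the output is annihilated by $\mathfrak L$. A solution then exists exactly when $\Gamma^\star+\ker h\ne\mathbb R^n$, and it can be taken linear.

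If the dimension is $n-1$, compute a polynomial one-form $\Omega$ with coprime coefficients that annihilates $\mathfrak L$. We claim that a solution exists exactly when $\Omega(0)\ne0$ and the pullback of $\Omega$ to $\Gamma^\star$ is zero. Both conditions can be checked in finitely many steps.

Since $\Omega\wedge d\Omega=0$, sufficiency follows from the Frobenius theorem. For necessity, let $\hat\lambda$ be the Taylor series of a solution. Then $d\hat\lambda\wedge\Omega=0$. By coprimeness, $\Omega$ generates the module of polynomial one-forms whose wedge product with $\Omega$ vanishes. The same holds over $\mathbb R[[x]]$, which is a flat $\mathbb R[x]$-module. Hence $d\hat\lambda=\hat\mu\,\Omega$ for a formal power series $\hat\mu$.

Because $d\lambda(0)\ne0$, we have $\Omega(0)\ne0$ and $\hat\mu$ is a unit. The pullback of $\Omega$ to $\Gamma^\star$ therefore has zero Taylor series. Being polynomial, it is zero. ∎

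## 7 Conclusions

For polynomial single-input families with rational coefficients, linear output and linear target, the loci on which a smooth observable transverse output exists at the origin are exactly the $\Sigma^1_1$ sets. The known local tests therefore cannot be extended to all singular points by any algorithm or Borel criterion. The same is true with full information, and for the global problem even when the local test succeeds everywhere.

The dimensions in our construction are large, and we have not estimated them. The least number of measurements for which the local problem is undecidable is at least three and is otherwise left open. The proofs also rely on infinite smoothness and on flat functions, so they do not determine the complexity of finding real-analytic or finitely differentiable outputs.
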